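# The Cost of Reading in the Logic of (Common or Distributed)\* Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi's logic of nested common and distributed knowledge has reduction laws for reading events, provided that the relations of the event model are symmetric. We show that this condition cannot be dropped, and we determine what it is worth. With four agents, a preordered model with two events already defines a property that no static formula expresses. With any fixed number of at least nineteen agents, over S5 or S4 initial models, satisfiability is 2EXPTIME-complete for symmetric event models and 3EXPTIME-complete for preordered ones. Each lower bound uses a fixed finite family of event models without preconditions. Their reading maps may overwrite an agent's information, as Shi's definition permits.

## 1 Introduction

In a Kripke model, distributed knowledge corresponds to intersecting epistemic relations, and common knowledge to the reflexive transitive closure of their union. Shi [13] treats these operations as the meet $\cdot$ and the join $+$ of a lattice, and allows a modality for every lattice term. Generalizing Baltag and Smets [2], Shi also introduces *reading events*, in which each agent acquires the information described by a term. Reduction laws then eliminate the events from the language.

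The initial models in [13] may be S5 or S4, but the event models must be S5. This excludes some simple situations.

**Example 1.1.** Alice, Bob, Carol and Dan each keep a database. Dan, the administrator, reads those of Alice and Bob. Meanwhile, either Alice reads Bob's database (event 0) or Bob reads Alice's (event 1). Alice and Bob know which event happens, and Carol does not. Bob's access sets off an alarm, so in event 1 Dan knows what happened. Alice's access is silent, and in event 0 Dan cannot exclude that he missed the alarm. His relation on events is a preorder that is not symmetric.

Can the reduction be extended to such events? And can it be made efficient for the events it already covers? We answer both questions negatively. The event model of the example admits no reduction at all. Moreover, for a fixed set of at least nineteen agents, satisfiability is 2EXPTIME-complete in Shi's dynamic logic and 3EXPTIME-complete once preorders are allowed. The reason for the jump is that a sequence of preordered reading events can execute a program whose registers hold binary relations.

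We know of no earlier complexity bounds for these logics. The closest result is that dynamic epistemic logic with common knowledge is 2EXPTIME-complete (Charrier and Schwarzentruber [5]). That logic has preconditions, whereas reading events cannot test any formula. Several ideas below come from earlier work. Aucher and Schwarzentruber [1] use event sequences as exponentially many indices. Lange and Lutz [10] compare counters by intersecting programs. Chaudhuri and Vardi [6] and Reutter, Romero and Vardi [12] compare exponentially long addresses by recursively defined queries. Our additional task is to make such comparisons with a fixed set of agents, without tests, and with relations that are all reflexive, so that any step may be skipped.

Section 2 fixes the definitions. Section 3 treats symmetric events, and Section 4 treats preordered events. The matching upper bounds are proved in the appendix.

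## 2 Syntax, Semantics and a Tiling Problem

Fix a finite set $\mathsf{AT}$ of agents. We write $R\circ R'$ for "first $R$, then $R'$".

**Definition 2.1 (Static language and regular models).** Terms and formulas of $\mathcal L$ are given by
$$\tau::=x\mid\tau+\tau\mid\tau\cdot\tau\quad(x\in\mathsf{AT}),\qquad \varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\tau\rangle\varphi .$$
An *S4-regular model* $\mathbf M$ consists of a set $W$, a valuation, and a preorder $R_x$ for each agent. We put $R_{\sigma\cdot\tau}=R_\sigma\cap R_\tau$ and $R_{\sigma+\tau}=(R_\sigma\cup R_\tau)^*$, and interpret $\langle\tau\rangle$ and its dual $[\tau]$ along $R_\tau$. The model is *S5-regular* if every $R_x$ is symmetric.

We write $\Sigma$ for the sum of all agents and $o$ for their product.

**Definition 2.2 (Reading events).** A *preordered event model* $\mathbf E$ consists of a finite set $E$, a preorder $R^{\mathbf E}_x$ on $E$ for each agent, and a term $S(e)(x)$ for each event $e$ and agent $x$. Whenever $eR^{\mathbf E}_xf$, the terms $S(e)(x)$ and $S(f)(x)$ must be equal in every lattice. The event model is *symmetric* if every $R_x^{\mathbf E}$ is.

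The update $\mathbf M\otimes\mathbf E$ is the regular model on $W\times E$ that inherits its valuation from $W$ and has
$$(w,e)R_x(w',e')\quad\text{iff}\quad wR_{S(e)(x)}w'\ \text{ and }\ eR^{\mathbf E}_xe' .$$
We put $\mathbf M,w\models[\mathbf E,e]\varphi$ iff $\mathbf M\otimes\mathbf E,(w,e)\models\varphi$. Adding these operators to $\mathcal L$ gives $\mathcal L_{\mathfrak E5}$ for symmetric event models and $\mathcal L_{\mathfrak E4}$ for preordered ones.

We say that $x$ *reads* $S(e)(x)$ at $e$. Unless stated otherwise, an agent reads herself. In [13] the condition on related events is phrased as provable equivalence. Nothing depends on this, since in all our constructions the two terms are identical.

Event models are written out at every occurrence in a formula. "Over S5" and "over S4" refer to the initial model. An updated model is always S4-regular.

**Proposition 2.1 ([13, Propositions 4.1 and 4.2]).** For symmetric $\mathbf E$, the operator $[\mathbf E,e]$ leaves atoms unchanged, commutes with the Boolean connectives, and satisfies, over S5 and over S4,
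$$[\mathbf E,e][\tau]\varphi\leftrightarrow\bigwedge_{eR^{\mathbf E}_\tau f}[\gamma(e,\tau)][\mathbf E,f]\varphi .$$
Here $\gamma(e,x)=S(e)(x)$, $\gamma(e,\sigma\cdot\tau)=\gamma(e,\sigma)\cdot\gamma(e,\tau)$, and $\gamma(e,\sigma+\tau)=\sum_{eR^{\mathbf E}_{\sigma+\tau}f}(\gamma(f,\sigma)+\gamma(f,\tau))$.

Both lower bounds start from a variant of corridor tiling games [7].

**Definition 2.3 (Branching corridor).** An instance consists of $n\ge1$ in unary, a finite set $\Gamma$ of tiles, a tile $t_0$, and relations $H,H_0,H_1,D\subseteq\Gamma^2$ with $(t_0,t_0)\in H$ and $\{t_0\}\times\Gamma\subseteq D$. A *solution of width $N$* is a map $f:\{0,1\}^*\times\{0,\dots,N-1\}\to\Gamma$ such that, for all rows $\nu$, bits $i$ and columns $j$:

- $f(\varepsilon,j)=t_0$;
- $(f(\nu,j),f(\nu,j+1))\in H$ if $j<N-1$;
- $(f(\nu,N-1),f(\nu i,0))\in H_i$;
- $(f(\nu,j),f(\nu i,j))\in D$.

**Lemma 2.2.** The existence of a solution is 2EXPTIME-hard for $N=2^n$, and 3EXPTIME-hard for $N=2^{2^n}$.

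The standard proof is given in Appendix A.1.

## 3 Symmetric Reading Events

**Theorem 3.1.** With at least ten agents, satisfiability for $\mathcal L_{\mathfrak E5}$ is 2EXPTIME-complete, both over S5 and over S4. Hardness holds for a fixed finite family of event models with at most two events each.

*Proof.* The upper bound is in Appendix A.2. For hardness, take a corridor instance with $N=2^n$, and identify columns with $n$-bit words, most significant bit first. Name ten agents $a_0,a_1,b,c_0,c_1,d_0,d_1,x,y,u$. For binary words $\omega$ and bits $\beta$, define
$$\tau_\varepsilon=b,\qquad \tau_{\omega\beta}=(\tau_\omega\cdot a_\beta)+c_{|\omega|\bmod2}.$$
A row will be a single world, and $\langle\tau_j\rangle p_t$ will say that column $j$ carries tile $t$.

*Quantifying over columns.* Let $\mathbf I$ be the one-event model in which $x$ and $y$ read $b$, and $u$ reads $\Sigma$. For a nonempty $P\subseteq\{0,1\}^2$ and a bit $i$, let $\mathbf E_{P,i}$ have event set $P$. At $(\beta,\beta')$, agent $x$ reads $(x\cdot a_\beta)+c_i$ and agent $y$ reads $(y\cdot a_{\beta'})+c_i$. The event relation is universal for $u$ and is the identity for all other agents.

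Update $\mathbf M$ by $\mathbf I,\mathbf E_{P_1,0},\mathbf E_{P_2,1},\dots,\mathbf E_{P_n,(n-1)\bmod 2}$. The result has one copy of $\mathbf M$ for each pair $(j,j')$ of words whose $m$-th bits form a pair in $P_m$ for every $m$. In this copy, $x$ and $y$ have the relations of $\tau_j$ and $\tau_{j'}$. Only $u$ moves between copies, and it can enter any copy, along $R_\Sigma$.

Let $\Pi$ be the corresponding string of dynamic operators, pointed arbitrarily. For a static $\psi$ without $u$, the formula $\Pi[u]\psi$ therefore says that $[\Sigma]\psi[x:=\tau_j,\,y:=\tau_{j'}]$ holds for all these pairs. We use three kinds of prefixes.

- Taking every $P_m=\{00,11\}$ gives the pairs $(j,j)$.
- The $n$ sequences $\{00,11\},\dots,\{00,11\},\{01\},\{10\},\dots,\{10\}$ together give the pairs $(j,j+1)$.
- Taking every $P_m=\{10\}$ gives the pair $(N-1,0)$. Call this prefix $\Pi_{\rm wrap}$.

*The formula.* The atom $r_{e,i}$ marks a row that has depth parity $e$ and is an $i$-th child. Put $r_e=r_{e,0}\vee r_{e,1}$, $r=r_0\vee r_1$, and
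$$\Box_i\psi=\bigwedge_{e\in\{0,1\}}\big(r_e\to[d_e](r_{1-e,i}\to\psi)\big).$$
We require $r_{0,0}\wedge\Pi_{\rm wrap}\langle x\rangle p_{t_0}$. Using formulas $\Pi[u]\psi$, we also require the following for all bits $e,i$.

| Pairs | Requirement $\psi$ |
|---|---|
| $(j,j)$ | $r_e\to\langle d_e\rangle r_{1-e,i}$, and $r\to\bigvee_t\langle x\rangle p_t$ |
| $(j,j)$ | $\langle x\rangle p_t\to\Box_i\neg\langle y\rangle p_{t'}$ for $(t,t')\notin D$ |
| $(j,j+1)$ | $r\to\neg(\langle x\rangle p_t\wedge\langle y\rangle p_{t'})$ for $(t,t')\notin H$ |
| $(N-1,0)$ | $\langle x\rangle p_t\to\Box_i\neg\langle y\rangle p_{t'}$ for $(t,t')\notin H_i$ |

The conjunction has polynomial length.

*From an S4 model to a solution.* Starting at the given world $w_\varepsilon$, choose worlds $w_{\nu i}$ by the first requirement. Put $f(\varepsilon,j)=t_0$. For $\nu\neq\varepsilon$, let $f(\nu,j)$ be any $t$ with $w_\nu\models\langle\tau_j\rangle p_t$. The remaining requirements, with the conventions on $t_0$, make $f$ a solution.

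*From a solution to an S5 model.* Take a world $w_\nu$ for each row. At $w_\nu$ make exactly one $r_{e,i}$ true: $e=|\nu|\bmod2$, and $i$ is the last bit of $\nu$, or $0$ for the root. Let $\{w_\nu,w_{\nu0},w_{\nu1}\}$ be a $d_e$-class.

For each column $j=\beta_1\dots\beta_n$, attach to $w_\nu$ a ladder with worlds $v_0,\dots,v_n$ and $v'_0,\dots,v'_n$. Here $v_n=w_\nu$, and all the other worlds are new. The ladder has

- a $b$-edge $v_0v'_0$;
- for each $m<n$, a *rung* $v_mv'_m$ labelled $a_{\beta_{m+1}}$;
- for each $m<n$, *rails* $v_mv_{m+1}$ and $v'_mv'_{m+1}$ labelled $c_{m\bmod2}$.

Each agent's relation is the least equivalence relation containing her edges. At $v'_n$ make $p_{f(\nu,j)}$ true. No other atoms are true.

Fix a ladder and put $Z_\omega=\{m: v_mR_{\tau_\omega}v'_m\}$. We claim that for $|\omega|=\ell\le n$ we have $Z_\omega\subseteq\{0,\dots,\ell\}$, and that $\ell\in Z_\omega$ iff $\omega$ is a prefix of $j$.

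This is clear for $\ell=0$. The relation of $\tau_{\omega\beta}$ is generated by the $c_{\ell\bmod2}$-rails and by the $a_\beta$-rungs at levels in $Z_\omega$ (computed in each ladder). Ladders meet only in $w_\nu$, so other ladders add no connections within this one. The rails in question pair level $m$ with level $m+1$ for $m\equiv\ell\pmod 2$. Hence $Z_{\omega\beta}\subseteq\{0,\dots,\ell+1\}$, and $\ell+1\in Z_{\omega\beta}$ iff $\ell\in Z_\omega$ and $\beta=\beta_{\ell+1}$. This proves the claim.

Since $\tau_j$ contains neither $d_0$ nor $d_1$, it follows that $w_\nu\models\langle\tau_j\rangle p_t$ iff $t=f(\nu,j)$. All requirements now hold. ∎

## 4 Preordered Reading Events

We first show that Proposition 2.1 has no counterpart for preorders.

**Proposition 4.1.** With at least four agents, some formula of $\mathcal L_{\mathfrak E4}$, containing one event model with two events, is not equivalent to any formula of $\mathcal L_{\mathfrak E5}$, even on finite S5 models.

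*Proof.* We formalize Example 1.1. Agent $a$ reads $a\cdot b$ at event 0, agent $b$ reads $a\cdot b$ at event 1, and $d$ reads $d\cdot a\cdot b$ at both events. The event relation is the identity for $a$ and $b$, the order $0\le1$ for $d$, and universal for everyone else.

In the update, $a+b+d$ moves along $R_b$ while it stays at event 0, and along $R_a$ after passing to event 1. So
$$\chi=[\mathbf E,0]\langle(a+b+d)\cdot c\rangle p$$
says that some $(R_b\circ R_a)\cap R_c$-successor satisfies $p$.

Let $\mathbf M_1$ be the symmetric group $S_3$, with $R_a,R_b,R_c$ the left coset partitions of its three subgroups of order 2. Let $p$ hold at the odd permutations. Let $\mathbf M_2$ be $\mathbb Z_3^2$, with $R_a,R_b,R_c$ the kernels of the maps sending $(i,j)$ to $i$, $j$ and $i+j$. Let $p$ hold where $i=j$. In both models, all other agents have the universal relation and all other atoms are false.

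In both models, any two of $R_a,R_b,R_c$ meet in the identity and join to the universal relation. So each term denotes corresponding relations in the two models: the identity, $R_a$, $R_b$, $R_c$, or the universal relation. Every class of the last four contains both a $p$-world and a $\neg p$-world. Agreement on $p$ is therefore a bisimulation for all terms. By Proposition 2.1, it preserves $\mathcal L_{\mathfrak E5}$.

In $\mathbf M_2$, the relation $R_b\circ R_a$ is universal, so $\chi$ holds everywhere. In $\mathbf M_1$, the relation $(R_b\circ R_a)\cap R_c$ is the identity, so $\chi$ fails at the $\neg p$-worlds. ∎

The proof also excludes a reduction to any extension of $\mathcal L$ that is invariant under these bisimulations, such as its extension by modal fixed points. We now come to the main result.

**Theorem 4.2.** With at least nineteen agents, satisfiability for $\mathcal L_{\mathfrak E4}$ is 3EXPTIME-complete, both over S5 and over S4. Hardness holds for a fixed finite family of event models with at most four events each.

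The upper bound is in Appendix A.3. The lower bound takes five steps.

### 4.1 Step (1): Events as instructions

Reserve three agents $u,g,h$, and call sixteen others *registers*. A *register program* is a finite sequence of instructions
$$x:=y\circ y',\qquad x:=y\cup y',\qquad x:=y\cap y',\qquad x:=y^* ,$$
where $x,y,y'$ are registers. It runs on a model $\mathbf M$, with each register $x$ initially holding $R_x$.

**Lemma 4.3.** For every register program there is a string $\Pi$ of dynamic operators, of linear length and from a fixed finite family, with the following property. Let $\mathbf M$ be S4-regular, let $\pi$ be the final content of a register $x$, and let $\psi$ be Boolean. Then $\mathbf M,w\models\Pi\langle x\rangle\psi$ iff some $\pi$-successor of $w$ satisfies $\psi$.

*Proof.* After a sequence of updates, the worlds form a set $W\times\Delta$, where $\Delta$ is the set of event sequences. Write
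$$R_\tau[\delta,\delta']=\{(w,w'):(w,\delta)R_\tau(w',\delta')\}.$$
Let $O$ be the relation $R_o$ of $\mathbf M$, and let $\rho_x$ be the current content of register $x$. Every $\rho_x$ is reflexive and satisfies $O\circ\rho_x\circ O=\rho_x$. This holds initially, because $O\subseteq R_x$, and all four operations preserve it. In particular $O\subseteq\rho_x$.

We maintain two sequences $\delta_0,\delta_1\in\Delta$ such that, for all $\delta,\delta'$ and all registers $x$,
$$R_u[\delta,\delta']=O,\qquad R_x[\delta,\delta']\subseteq\rho_x,\qquad R_x[\delta_0,\delta_1]=\rho_x .\tag{1}$$
Pointing $\Pi$ at $\delta_0$ then proves the lemma. A first one-event update, in which $u$ reads $o$, establishes (1).

For $x:=y\cap y'$, use one event in which $x$ reads $y\cdot y'$. For $x:=y^*$, use one event in which $x$ reads $y+u$. In the second case, $u$ can return to $\delta_0$ before each $y$-step and can finish at any sequence. So every entry $R_{y+u}[\delta,\delta']$ equals $\rho_y^*$.

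For the other two instructions, take a finite poset $P$ with a least and a greatest element, and label each $e\in P$ by an agent $\lambda(e)$. Form an event model on $P$ as follows.

- Agent $g$ reads $\lambda(e)$ at $e$, and her event relation is the identity.
- Agent $h$ reads $o$, and her event relation is the order of $P$.
- All other agents read themselves and have the universal event relation.

Before this update, each $R_{\lambda(e)}$ is a preorder containing the current $R_o$. Consequently, after it,
$$(v,e)R_{g+h}(v',e')\quad\text{iff}\quad v\,(R_{\lambda(e_0)}\circ\dots\circ R_{\lambda(e_r)})\,v'\ \text{ for some chain }e=e_0<\dots<e_r=e' .$$
For the forward direction, group the steps of a path by the event at which they start. For the converse, use $h$ to advance the event without changing $v$.

Follow this update by one event in which $x$ reads $g+h$. Extend $\delta_0$ by the least element of $P$ and $\delta_1$ by the greatest. Then (1) persists for $u$ and for all registers other than $x$.

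For $x:=y\circ y'$, let $P$ be a three-element chain labelled $y,u,y'$. Every entry of the new $R_x$ is contained in $\rho_y\circ O\circ\rho_{y'}=\rho_y\circ\rho_{y'}$. The distinguished entry contains $R_y[\delta_0,\delta_1]\circ R_u[\delta_1,\delta_0]\circ R_{y'}[\delta_0,\delta_1]$, which is this same relation.

For $x:=y\cup y'$, let $P$ be the four-element diamond, with bottom and top labelled $u$ and the middle elements labelled $y,y'$. Every entry is contained in $(O\circ\rho_y\circ O)\cup(O\circ\rho_{y'}\circ O)=\rho_y\cup\rho_{y'}$. The two maximal chains give equality at the distinguished entry. ∎

From now on, $\langle\pi\rangle\psi$ abbreviates the formula provided by this lemma.

### 4.2 Step (2): Comparing long addresses

Fix a corridor instance with $N=2^{2^n}$. A column is now a word of $2^n$ bits, which we call an *address*. Name six registers $k,a_0,a_1,b,m,c$. For $x\in\{a_0,a_1,b,m,c\}$ put $\bar x=R_k\circ R_x\circ R_k$, and put
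$$\mu_1=\bar m\cup\bar c,\qquad\mu_2=\bar m^*\circ\bar c\circ\bar m^* .$$

Read binary words $\alpha,\alpha'$ of equal length as numbers. Their *kind* is

- $\mathsf{eq}$ if $\alpha'=\alpha$;
- $\mathsf{inc}$ if $\alpha'=\alpha+1$;
- $\mathsf{wrap}$ if $\alpha=1\dots1$ and $\alpha'=0\dots0$;
- $\mathsf{other}$ in all remaining cases.

Splitting both words into halves, we have
$$\mathrm{kind}(\alpha_0\alpha_1,\alpha'_0\alpha'_1)=\mathrm{kind}(\alpha_0,\alpha'_0)*\mathrm{kind}(\alpha_1,\alpha'_1),$$
where $\mathsf{eq}*\mathsf{eq}=\mathsf{eq}$, $\mathsf{eq}*\mathsf{inc}=\mathsf{inc}*\mathsf{wrap}=\mathsf{inc}$, $\mathsf{wrap}*\mathsf{wrap}=\mathsf{wrap}$, and every other product is $\mathsf{other}$.

Let $\mu\in\{\mu_1,\mu_2\}$. Put $\mathrm{Out}_0=\mathrm{In}_0=\bar a_0\cup\bar a_1$. For $\kappa\ne\mathsf{other}$, let $C_0^\kappa(\mu)$ be the union of $\bar a_\beta\circ\mu\circ\bar a_{\beta'}$ over the pairs of bits of kind $\kappa$. No pair of bits has kind $\mathsf{other}$, and we put $C^{\mathsf{other}}_0(\mu)=\mu$. Recursively, with $i$ ranging over $\{0,1\}$, put
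$$\mathrm{Out}_{\ell+1}=\bigcap_i\bar a_i\circ\mathrm{Out}_\ell,\qquad \mathrm{In}_{\ell+1}=\bigcap_i\mathrm{In}_\ell\circ\bar a_i,$$
$$C^\kappa_{\ell+1}(\mu)=\bigcup_{\kappa_0*\kappa_1=\kappa}\ \bigcap_i\ \bar a_i\circ C_\ell^{\kappa_i}(\mu)\circ\bar a_i .$$

We omit the subscript when it is $n$. Each of these relations is computed by a register program of length $O(n)$. Besides the six named registers, it suffices to have four for the current level, four for the next level, and two for intermediate results.

For a bit $\beta$, put $\mathrm{Out}^\beta=\mathrm{In}^\beta=\bar a_\beta$. For words $\alpha_0,\alpha_1$ of length $2^\ell$, put
$$\mathrm{Out}^{\alpha_0\alpha_1}=\bigcap_i\bar a_i\circ\mathrm{Out}^{\alpha_i},\qquad \mathrm{In}^{\alpha_0\alpha_1}=\bigcap_i\mathrm{In}^{\alpha_i}\circ\bar a_i .$$

**Lemma 4.4.** In every S4-regular model, $\mathrm{Out}_\ell=\bigcup_\alpha\mathrm{Out}^\alpha$ and $\mathrm{In}_\ell=\bigcup_\alpha\mathrm{In}^\alpha$, where $\alpha$ ranges over the words of length $2^\ell$. For such words,
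$$\mathrm{Out}^\alpha\circ\mu\circ\mathrm{In}^{\alpha'}\subseteq C_\ell^{\mathrm{kind}(\alpha,\alpha')}(\mu).$$

*Proof.* The equalities hold because $\circ$ and $\cap$ distribute over $\cup$. The inclusion holds by definition for $\ell=0$. For the inductive step, a pair in the left side belongs to $\bar a_i\circ(\mathrm{Out}^{\alpha_i}\circ\mu\circ\mathrm{In}^{\alpha'_i})\circ\bar a_i$ for both $i$. Apply the inductive hypothesis and the product rule for kinds. ∎

### 4.3 Step (3): The formula

A cell will be represented by three worlds: a source, a hub and a sink. Its address is stored twice, between source and hub and between hub and sink.

A *label* $\lambda$ consists of a tile $t(\lambda)$, residues $\mathrm{pos}(\lambda),\mathrm{dep}(\lambda)\in\mathbb Z_3$, and a bit $\mathrm{last}(\lambda)$. For each label, take atoms $\mathit{src}_\lambda,\mathit{hub}_\lambda,\mathit{snk}_\lambda$.

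Among the labels $\lambda'$ with $\mathrm{pos}(\lambda')=\mathrm{pos}(\lambda)+1$, let

- $X(\lambda)$ contain those with $\mathrm{dep}(\lambda')=\mathrm{dep}(\lambda)$ and $(t(\lambda),t(\lambda'))\in H$;
- $X_i(\lambda)$ contain those with $\mathrm{dep}(\lambda')=\mathrm{dep}(\lambda)+1$ and $(t(\lambda),t(\lambda'))\in H_i$.

Put $\kappa_\lambda=\mathsf{inc}$ if $\mathrm{last}(\lambda)=0$, and $\kappa_\lambda=\mathsf{wrap}$ otherwise. Let $\Psi$ be the conjunction of all the following formulas.

- **(A1)** $\mathit{hub}_\lambda\to\langle\mathrm{In}\rangle\mathit{snk}_\lambda$.
- **(A2)** If $\mathrm{last}(\lambda)=0$: $\ \mathit{hub}_\lambda\to\langle(\bar b\circ\mathrm{Out})\cap\bar m\rangle\bigvee_{\lambda'\in X(\lambda)}\mathit{hub}_{\lambda'}$.
 If $\mathrm{last}(\lambda)=1$, for $i=0,1$: $\ \mathit{hub}_\lambda\to\langle(\bar b\circ\mathrm{Out})\cap\bar c\rangle\bigvee_{\lambda'\in X_i(\lambda)}\mathit{hub}_{\lambda'}$.
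- **(A3)** $\mathit{hub}_\lambda\to[k][b][k](\langle\mathrm{Out}\rangle\mathit{hub}_{\lambda'}\to\mathit{src}_{\lambda'})$, for $\lambda'\ne\lambda$.
- **(A4)** $\mathit{src}_\lambda\to\neg\langle C^\kappa(\mu_1)\rangle\mathit{snk}_{\lambda'}$, whenever $\mathrm{pos}(\lambda')=\mathrm{pos}(\lambda)$ and $\kappa\ne\mathsf{eq}$, or $\mathrm{pos}(\lambda')=\mathrm{pos}(\lambda)+1$ and $\kappa\ne\kappa_\lambda$.
- **(A5)** $\mathit{src}_\lambda\to\neg\langle C^{\mathsf{eq}}(\mu_2)\rangle\mathit{snk}_{\lambda'}$, whenever $\mathrm{dep}(\lambda')=\mathrm{dep}(\lambda)+1$ and $(t(\lambda),t(\lambda'))\notin D$.

Let $\lambda_0$ have tile $t_0$, both residues $0$, and last bit $1$. Our formula is
$$\varphi=\mathit{src}_{\lambda_0}\wedge\langle\mathrm{Out}\rangle\mathit{hub}_{\lambda_0}\wedge[\Sigma]\Psi .$$
By Lemma 4.3, it can be written down in polynomial time.

### 4.4 Step (4): From an S4 model to a solution

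Suppose that $\varphi$ holds at a world of an S4-regular model. All our relations are contained in $R_\Sigma$, so $\Psi$ holds at every world chosen below.

A *station* consists of a label $\lambda$, three worlds $w\models\mathit{src}_\lambda$, $v\models\mathit{hub}_\lambda$, $w'\models\mathit{snk}_\lambda$, and addresses $\alpha,\alpha'$ with $(w,v)\in\mathrm{Out}^\alpha$ and $(v,w')\in\mathrm{In}^{\alpha'}$. Since $\mu_1$ is reflexive, Lemma 4.4 and (A4) force $\alpha=\alpha'$. So a station has a single address.

The first two conjuncts of $\varphi$ and (A1) give a station labelled $\lambda_0$. Given any station, each applicable instance of (A2) supplies a next hub, together with an intermediate world between $\bar b$ and $\mathrm{Out}$. By (A3), the intermediate world is a source with the new label. By (A1), these worlds extend to a *successor station*.

The two hubs are $\mu_1$-related, and $\mathrm{pos}$ increases by one. By Lemma 4.4 and (A4), the old and new addresses have kind $\kappa_\lambda$. Thus:

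- a station with last bit 0 has address less than $N-1$, and its successor has the next address;
- a station with last bit 1 has address $N-1$, and its two successors have address 0.

Assign the first station to the cell $(\varepsilon,N-1)$. Taking successors assigns a station with address $j$ to every cell $(\nu,j)$ with $\nu\ne\varepsilon$. Let $f(\nu,j)$ be the tile of this station, and put $f(\varepsilon,j)=t_0$. The conditions on $H,H_0,H_1$ hold by (A2).

For $\nu\ne\varepsilon$, the hub of $(\nu,j)$ reaches the hub of $(\nu i,j)$ by $\bar m$-steps, one $\bar c$-step, and further $\bar m$-steps. The two addresses are equal, and $\mathrm{dep}$ increases by one. So Lemma 4.4 and (A5) give the condition on $D$. For $\nu=\varepsilon$, that condition is automatic. Hence $f$ is a solution.

### 4.5 Step (5): From a solution to an S5 model

Given a solution $f$, we first build an undirected graph with labelled edges.

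For each cell $(\nu,j)$, take a hub and two complete binary trees of depth $n$. The roots of the trees are the cell's source and sink. The edge to a left child is labelled $a_0$, and the edge to a right child $a_1$. In each tree, join the $r$-th leaf to the hub by an edge labelled $a_\beta$, where $\beta$ is the $r$-th bit of $j$.

Join the hubs of $(\nu,j)$ and $(\nu,j+1)$ by an $m$-edge, and the hubs of $(\nu,N-1)$ and $(\nu i,0)$ by a $c$-edge. In both cases, also join the first hub to the source of the second cell by a $b$-edge.

Give $(\nu,j)$ the label with tile $f(\nu,j)$, with $\mathrm{pos}=|\nu|N+j$ and $\mathrm{dep}=|\nu|$ modulo 3, and with last bit 1 iff $j=N-1$. Make the three atoms of this label true at the cell's source, hub and sink respectively. No other atoms are true. Since $N\equiv1\pmod3$, the cell $(\varepsilon,N-1)$ has label $\lambda_0$.

Now turn the graph into an S5-regular model. A world is a vertex paired with an incident edge, and it takes the valuation of the vertex. The relation $R_k$ connects worlds with the same vertex. For an edge label $x$, the nontrivial $R_x$-classes consist of the two ends of an $x$-edge. All other agents have the identity relation.

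Then $\bar x$ relates two worlds iff their vertices are equal or joined by an $x$-edge. So all our relations can be computed on the graph, where each step either follows an edge or stays in place.

The first two conjuncts of $\varphi$ hold at the source of $(\varepsilon,N-1)$. The formulas (A1) and (A2) hold by construction. For (A3), note that $\mathrm{Out}$ never leaves the trees and hub of a cell, and that the $b$-neighbours of a hub are sources.

For (A4) and (A5), we must show that skipping steps or walking backwards creates no false comparisons. For a tree vertex $w$, let $\alpha_w$ list, from left to right, the bits on the edges that join the leaves below $w$ to the hub.

**Lemma 4.5.** Let $w$ lie in a source tree and $w'$ in a sink tree, both at height $\ell$, where leaves have height 0. If $(w,w')\in C^\kappa_\ell(\mu)$, then the hubs of their cells are $\mu$-related and $\mathrm{kind}(\alpha_w,\alpha_{w'})=\kappa$.

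*Proof.* Give hubs level 0. Give a vertex of height $\ell$ level $-(\ell+1)$ in a source tree, and level $\ell+1$ in a sink tree. An $\bar a_i$-step changes the level by at most one, and $\mu$ preserves it. By induction, $C_\ell^\kappa(\mu)$ changes the level by at most $2\ell+2$. The pair $(w,w')$ attains this bound.

Let $\ell=0$. Then $\kappa\ne\mathsf{other}$, since the level changes. In a witnessing path for $\bar a_\beta\circ\mu\circ\bar a_{\beta'}$, both outer steps must raise the level. So they use the edges between the two leaves and their hubs. This gives $\beta=\alpha_w$, $\beta'=\alpha_{w'}$, and $\mu$-related hubs.

Let $\ell>0$. There are $\kappa_0*\kappa_1=\kappa$ and, for each $i$, vertices $w_i,w'_i$ with
$$w\ \bar a_i\ w_i\ C_{\ell-1}^{\kappa_i}(\mu)\ w'_i\ \bar a_i\ w' .$$
Again both outer steps must raise the level. So $w_i$ and $w'_i$ are the $i$-th children of $w$ and $w'$. The inductive hypothesis and the product rule finish the proof. ∎

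Two $\mu_1$-related hubs belong to the same cell or to consecutive cells, and $\mathrm{pos}$ distinguishes the same cell, a next cell and the previous cell. So Lemma 4.5 gives (A4).

Two $\mu_2$-related hubs lie in the same row or in a parent and a child row, and $\mathrm{dep}$ distinguishes the three cases. So Lemma 4.5 and the condition on $D$ give (A5).

Thus $\varphi$ has an S5 model. With Step (4) and Lemma 2.2, this proves the lower bound of Theorem 4.2 over both classes. ∎

**Corollary 4.6.** With at least nineteen agents, over S5 or S4, no algorithm translates formulas of $\mathcal L_{\mathfrak E5}$ of length $n$ into equisatisfiable static formulas in time $2^{n^{o(1)}}$. No algorithm does so for $\mathcal L_{\mathfrak E4}$ in time $2^{2^{n^{o(1)}}}$. Both statements hold even if the output may share subformulas and subterms.

*Proof.* Combine such a translation with Lemma A.1 below and with Theorem 3.1 or 4.2. The first would put 2EXPTIME inside $\mathrm{DTIME}(2^{2^n})$. The second would put 3EXPTIME inside $\mathrm{DTIME}(2^{2^{2^n}})$. Both contradict the time hierarchy theorem. ∎

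## 5 Conclusion and Future Work

The reduction of [13] is limited in two ways. For symmetric events, no algorithm can replace it by a subexponential translation. For preordered events, there is no equivalent static formula in general, and satisfiability is harder by exactly one exponential.

We have not tried to minimize the number of agents, and the complexity for three agents remains open. Our hardness proofs also use reading maps that overwrite information. These are allowed in [13], but not in [2], where agents retain what they knew. Proposition 4.1 respects that restriction. We do not know whether the two complexity lower bounds survive it.

## A The Tiling Problem and the Upper Bounds

### A.1 Proof of Lemma 2.2

By [4], a language in 2EXPTIME or 3EXPTIME is decided by a one-tape alternating machine in exponential or doubly exponential space, respectively. We may assume that the machine always halts and that each nonhalting configuration has two transitions. Build the input into the finite control, so that the initial tape is blank. Choose a polynomially bounded $n$ for which $N$ cells suffice.

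Call a transition *permitted in direction $i$* if it is the $i$-th transition of a universal configuration, either transition of an existential one, or an idle step of an accepting one. Nothing is permitted in a rejecting configuration. The input is accepted iff there is an infinite binary tree of configurations, rooted at the initial one, in which each $i$-th child arises by a transition permitted in direction $i$.

The tiles are $t_0$ and the tuples $(i,\theta,s_-,s,s_+)$. Here $i$ is a bit, $\theta$ is a transition or the mark "start", and $s_-ss_+$ is a window of three configuration symbols. Only $s_-$ and $s_+$ may be the border symbol $\#$. In a start tile, $s$ is the initial head symbol if $s_-=\#$, and is blank otherwise.

- $H$ contains $(t_0,t_0)$ and the pairs of tuples with the same $i$, the same $\theta$, and overlapping windows.
- $H_i$ relates $t_0$, or a tuple with $s_+=\#$, to a tuple with direction $i$ and $s_-=\#$. The second tile must be a start tile iff the first is $t_0$.
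- $D$ relates $t_0$ to every tile. It relates $(i,\theta,s_-,s,s_+)$ to $(i',\theta',s'_-,s',s'_+)$ if $\theta'$ is a transition that turns the middle of $s_-ss_+$ into $s'$ and, when $s$ carries the head, $\theta'$ is permitted there in direction $i'$.

By induction on depth, the rows below each child of the root, including that child, form a tree of configurations as above. Conversely, such a tree gives a solution. ∎

### A.2 The upper bound for symmetric events

We need a bound for the static logic that tolerates shared subterms. The following lemma combines Pratt's elimination method [11] with a version of the step-by-step construction of [13], which is in the style of Jónsson [9].

**Lemma A.1.** Satisfiability of a static formula, over S5 or over S4, is decidable in time $2^{O(s)}$, where $s$ is the number of its distinct subformulas and subterms.

*Proof.* Let $\Phi$ and $\Theta$ be the sets of subformulas and subterms.

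- A *type* is a subset of $\Phi$ that respects the Boolean connectives and contains $\langle\tau\rangle\psi\in\Phi$ whenever it contains $\psi$.
- A *colour* is a set $F\subseteq\Theta$ that contains a meet from $\Theta$ iff it contains both arguments, and contains a join from $\Theta$ if it contains either argument. Colours include $\emptyset$ and $\Theta$, and are closed under intersection.
- An *arrow* is a triple $(A,F,B)$, with types $A,B$ and a colour $F$, such that $\tau\in F$ and $\langle\tau\rangle\psi\in B$ imply $\langle\tau\rangle\psi\in A$.

Call a system of types and arrows between them *good* if it satisfies the following conditions.

1. For each of its types $A$ and each $\langle\tau\rangle\psi\in A$, it has an arrow $(A,F,B)$ with $\tau\in F$ and $\psi\in B$.
2. For each of its arrows $(A,F,B)$ and each $\sigma+\tau\in F$, it has a nonempty path of arrows from $A$ to $B$ whose colours each contain $\sigma$ or $\tau$, and whose colours have intersection contained in $F$.
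3. In the S5 case, it is closed under reversing arrows.

The types and arrows realized in a regular model form a good system, where a pair of worlds is coloured by the terms relating it. The greatest good system can be computed in time $2^{O(s)}$ by repeatedly deleting violations. Condition 2 is a reachability test on pairs consisting of a type and a colour. It remains to realize any type of a good system in a regular model.

*The construction.* Start with one vertex of the given type, and grow a graph whose edges are copies of arrows. The graph is directed for S4 and undirected for S5. Meet each demand of condition 1 by an edge to a new vertex. Meet each demand of condition 2, for an edge from $v$ to $v'$, by a path from $v$ to $v'$ with new interior vertices. For S5, let this path copy the witnessing path three times: forwards, backwards and forwards. Schedule the steps so that every demand is eventually met.

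Let $F(y,y')$ be the set of $\tau\in\Theta$ for which some path from $y$ to $y'$, possibly empty, has $\tau$ in every colour. We show that every $F(y,y')$ is a colour and never changes once both vertices exist. This is immediate when an edge to a new vertex is added.

Suppose that a path from $v$ to $v'$ is added, and let $I$ be the intersection of its colours. Since $I\subseteq F(v,v')$, nothing changes between old vertices. For a new vertex $z$, let $p(z)$ and $q(z)$ be the intersections of the colours before and after $z$ on the new path. Let $y$ be old.

For S4, we have $F(z,y)=q(z)\cap F(v',y)$ and $F(y,z)=F(y,v)\cap p(z)$. For distinct new vertices, $F(z,z')$ is the intersection along the segment between them if $z$ comes first, and is $q(z)\cap F(v',v)\cap p(z')$ otherwise. All these sets are colours.

For S5, we have
$$F(z,y)=\big(p(z)\cap F(v,y)\big)\cup\big(q(z)\cap F(v',y)\big).$$
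One side of $z$ contains a full copy of the witnessing path, say $q(z)=I$. Since $I\subseteq p(z)\cap F(v,v')$, the second set is contained in the first, so the union is a colour.

If $z$ precedes $z'$, then $F(z,z')$ is the union of two colours: the intersection along the segment between them, and $p(z)\cap F(v,v')\cap q(z')$. Both contain $I$. One of the three copies is cut by neither $z$ nor $z'$, so one of the two colours equals $I$. The union is again a colour.

*The model.* In the limit graph, put $R_x=\{(y,y'):x\in F(y,y')\}$ for agents $x\in\Theta$, and use the identity for other agents. By induction on $\tau\in\Theta$, we have $R_\tau=\{(y,y'):\tau\in F(y,y')\}$. For meets, this follows from the definition of a colour. For joins, one inclusion follows from that definition and transitivity, and the other from the paths added for condition 2.

Take the valuation from the types. Condition 1 and the definitions of types and arrows show, by induction on formulas, that each vertex satisfies exactly the members of $\Phi$ in its type. ∎

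Now take a formula of $\mathcal L_{\mathfrak E5}$ of length $n$. Eliminate its dynamic operators from the inside out by Proposition 2.1, sharing equal expressions.

Eliminating $[\mathbf E,e]$ creates $O(|E|)$ expressions for each pair of an event and an existing subformula or subterm, besides the terms occurring in $\mathbf E$. So each elimination multiplies the size by a polynomial in $n$. The result has $n^{O(n)}$ distinct expressions, and Lemma A.1 gives the 2EXPTIME bound.

### A.3 The upper bound for preordered events

We use the theorem of Göller, Lohrey and Lutz [8] that satisfiability for ICPDL, propositional dynamic logic with intersection and converse, is in 2EXPTIME. It suffices to translate a formula of $\mathcal L_{\mathfrak E4}$ of length $n$ into an equisatisfiable ICPDL formula in time $2^{O(n^3)}$.

As in the program transformers of van Benthem, van Eijck and Kooi [3], we use matrices indexed by events. The usual formula for the closure of a matrix would be too long, and we shorten it by using reflexivity.

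Take an atomic program $r_x$ for each agent. Represent $R_x$ by $r_x^*$ over S4, and by $(r_x\cup r_x^{-1})^*$ over S5. The structures represented in this way are exactly the regular models of the respective class.

Consider a subformula in the scope of event models $\mathbf E_1,\dots,\mathbf E_k$. Put $\Delta=E_1\times\dots\times E_k$, so that $|\Delta|\le2^n$. Define $R_\tau[\delta,\delta']$ as in Lemma 4.3. Let $\to_\tau$ be the relation of $\tau$ on $\Delta$ obtained by applying the same updates to the one-world model. Induction on $k$, and then on $\tau$, gives:
$$R_\tau[\delta,\delta']\text{ is reflexive if }\delta\to_\tau\delta',\text{ and is empty otherwise.}\tag{2}$$
For joins, a path projects to a path in $\Delta$, and a path in $\Delta$ lifts to a path with a constant world.

By the same induction, we construct programs $\pi_\tau[\delta,\delta']$ denoting $R_\tau[\delta,\delta']$. For an agent $x$ and $k>0$, the entry at $((\delta,e),(\delta',e'))$ is the program $\pi_{S(e)(x)}[\delta,\delta']$ of the previous stage if $eR_x^{\mathbf E_k}e'$, and is the empty program $\bot?$ otherwise. For meets, intersect entrywise.

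For $\sigma+\tau$, put $A[\delta,\delta']=\pi_\sigma[\delta,\delta']\cup\pi_\tau[\delta,\delta']$. Partition $\Delta$ into the strongly connected components of $\to_{\sigma+\tau}$, and put
$$B[\delta,\delta']=\begin{cases}\big(\bigcup_{\eta,\eta'\in K}A[\eta,\eta']\big)^*&\text{if }\delta,\delta'\text{ lie in the same component }K,\\ A[\delta,\delta']&\text{otherwise.}\end{cases}$$
By (2), we can move anywhere within a component without changing the world. Hence $B[\delta,\delta']\subseteq R_{\sigma+\tau}[\delta,\delta']$.

Conversely, a path of $\sigma$- and $\tau$-steps visits each component in at most one contiguous segment. So it splits into fewer than $2|\Delta|$ steps of $B$. The diagonal entries of $B$ are reflexive, so the matrix of $R_{\sigma+\tau}$ is the $2^{n+1}$-th power of $B$. We write this power using $n+1$ squarings.

Forming $B$ multiplies the maximal length of an entry by $O(|\Delta|^2)$, and each squaring multiplies it by $O(|\Delta|)$. One level of the recursion therefore costs a factor $2^{O(n^2)}$. There are $O(n)$ levels, because the recursion descends through $\tau$ and through at most one term from each event model. So every program has length $2^{O(n^3)}$.

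Finally, let $\mathrm{tr}_\delta$ fix atoms and commute with the Boolean connectives, and put
$$\mathrm{tr}_\delta(\langle\tau\rangle\psi)=\bigvee_{\delta'\in\Delta}\langle\pi_\tau[\delta,\delta']\rangle\,\mathrm{tr}_{\delta'}(\psi),\qquad \mathrm{tr}_\delta([\mathbf E,e]\psi)=\mathrm{tr}_{(\delta,e)}(\psi).$$
By induction, $\mathrm{tr}_\delta(\psi)$ holds at $w$ iff $\psi$ holds at $(w,\delta)$ in the updated model. The disjunctions contribute a further factor $2^{O(n^2)}$. The translation at the empty sequence is thus computable in time $2^{O(n^3)}$, which gives the 3EXPTIME bound. ∎
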